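# The Price of Hierarchy in Largest Deficit First Prioritization with Monotone Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schedulers often group users into nested classes and rank entire classes against each other. Du and de Veciana showed that, for two classes of exchangeable users with monotone payoffs, a hierarchical version of Largest Deficit First (LDF) is optimal *among hierarchical policies*. This paper asks what the hierarchy itself costs. We consider $n$ users whose expected payoffs are monotone in priority, and let a binary hierarchy be chosen offline for the given system and requirements. We first show that such hierarchies cover the whole known inner bound for weighted LDF, so they lose nothing under subset payoff equivalence. We then show that a suitable hierarchy supports any feasible requirement vector scaled by $1/(1+\ln n)^2$, and that this order is tight. Up to boundary points, both guarantees are attained by a randomized LDF policy that needs only the hierarchy and the deficits at runtime. Finally, we exhibit monotone systems in which every choice of LDF weights loses a factor $\Omega(n/\log n)$.

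## 1. Introduction

Real-time applications on shared infrastructure are often managed in groups. Threads belong to containers, containers belong to tenants, and each level of the system arbitrates only among its own members. This keeps decisions local and avoids interleaving unrelated workloads. It also excludes most priority orders. A binary hierarchy on $n$ users permits only $2^{n-1}$ of the $n!$ orders.

Du and de Veciana [1] introduced a general model in which this restriction can be studied. In each period the scheduler selects a priority order, and each user collects a random Quality of Service (QoS) payoff. Each user requires a given long-term average payoff. They analyzed weighted Largest Deficit First ($\mathbf w$-LDF), which sorts users by weighted shortfall. They also proposed hierarchical-LDF, which ranks classes first and users within classes second. Their optimality results for the latter compare it only with other policies that respect the same classes.

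We compare hierarchical policies with *all* policies. If the designer may choose the classes, how much of the feasibility region survives? The answer is the same in the worst case for a simple deficit-based rule as for arbitrary hierarchical policies, up to a constant factor. It is also far better than what the designer can guarantee by choosing weights.

***Related Work.*** LDF is optimal for a single resource with geometric workloads [3]. In interference networks, LDF and Longest Queue First have been analyzed through local pooling [4, 5, 6]. Max weight policies are optimal in general [7], but they need the expected payoffs at runtime.

The closest work is [1]. It gives an inner bound $R_{\rm IB}$ common to all $\mathbf w$-LDF policies, a sufficient condition for their optimality, and a lower bound on their efficiency ratio. Its hierarchical results take classes of exchangeable users as given. The companion paper [2] treats multi-core systems. Hierarchical resource sharing has long been used in practice, see e.g. [8].

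One of our results has relatives in cooperative game theory. Every point of a base polytope [9], and more generally of the core of a game [10], is an average of marginal vectors. Every core point is also a weighted Shapley value [11]. Values built on a *prescribed* system of classes were introduced by Owen [12] and Winter [13], with weighted versions in [14, 15]. We borrow Owen's device of averaging over the position of a class to obtain a smaller problem inside it. In our setting the classes must be constructed, and payoffs need not be marginal contributions.

Our proofs also use exponential Lyapunov functions [16] and ideas from randomized rounding and integrality gaps for set cover [17].

***Our Contributions.*** All the guarantees below assume monotonicity in payoffs, and the hierarchy may depend on both the system and the requirement vector.

First, we introduce *soft hierarchical-LDF*. On any binary hierarchy, it fulfills every requirement that can be strictly exceeded by tossing independent coins at the nodes. It does not need to know the biases of those coins.

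Second, we show that every vector in $R_{\rm IB}$ can be met by such coins on some binary hierarchy. For interior points we also give a deterministic policy with only two classes. Neither result needs exchangeability.

Third, we determine the worst-case price of hierarchy relative to the full feasibility region. It is $\Theta(\log^2 n)$. The lower bound holds for arbitrary hierarchical policies, even if each class may have $n^{1/7}$ subclasses.

Finally, we show that $\mathbf w$-LDF can lose a factor $\Omega(n/\log n)$, even when $\mathbf w$ is tailored to the system and the requirements.

***Paper Organization.*** Section 2 describes the model and Section 3 states the results. Section 4 gives examples, Section 5 discusses practical issues, and Section 6 concludes. The longer proofs are in the Appendix.

## 2. System Model

### 2.1 Priorities, Payoffs and Feasibility

We use the model of [1]. The user set is $N=\{1,\dots,n\}$ with $n\ge2$, and $D$ is the set of orders of $N$, called *priority decisions*. Decision $\mathbf d$ yields a non-negative random payoff vector $\mathbf V(\mathbf d)$ with mean $\mathbf p(\mathbf d)$, drawn afresh in each period. Payoffs take finitely many rational values. Each user has a positive mean payoff under some decision.

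We write $\preceq$ and $\prec$ for weak and strict inequality in every coordinate. Given rational requirements $\mathbf q\succeq\mathbf 0$ and a rational initial state, the *deficits* evolve as
$$X_i(t+1)=\big[X_i(t)+q_i-V_i(\mathbf d(t+1))\big]^+ .$$

A policy selects $\mathbf d(t+1)$ as a possibly randomized function of $\mathbf X(t)$. It **fulfills** $\mathbf q$ if this Markov chain almost surely enters a positive recurrent class. For irreducible chains, as assumed in [1], this is positive recurrence. The chain lives on a lattice, so bounded sets of states are finite.

Let $C$ be the set of $\mathbf q\succeq \mathbf 0$ dominated by a convex combination of the vectors $\mathbf p(\mathbf d)$. Up to its boundary, $C$ is the system feasibility region [1]. Let $S_i(\mathbf d)$ be the set of users ahead of $i$ in $\mathbf d$.

**Definition 1** ([1]). The system satisfies **monotonicity in payoffs**, or is *monotone*, if $S_i(\mathbf d)\subseteq S_i(\mathbf d')$ implies $p_i(\mathbf d)\ge p_i(\mathbf d')$.

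Equivalently, $p_i(\mathbf d)=f_i(S_i(\mathbf d))$ for non-increasing set functions $f_i$.

For $\mathbf w\succ\mathbf 0$, the $\mathbf w$-LDF policy lists users by decreasing $w_iX_i$. It is shown in [1] that every such policy fulfills the interior points of
$$R_{\rm IB}=\Big\{\mathbf q\succeq \mathbf 0:\ \exists\,\boldsymbol\alpha\succ\mathbf 0\ \ \forall S\subseteq N,\ \ \min_{\mathbf d\in D(S)}\sum_{i\in S}\alpha_i\big(p_i(\mathbf d)-q_i\big)\ge0\Big\},$$
where $D(S)$ consists of the decisions that begin with the users in $S$.

### 2.2 Hierarchies

**Definition 2.** A **hierarchy** $T$ is a rooted tree with leaf set $N$ whose internal nodes have at least two children. Each node is identified with the set of leaves below it, called a *class*. The *branching* of $T$ is the largest number of children of a node, and $T$ is *binary* if its branching is two. A decision is **consistent** with $T$ if every class occupies consecutive positions.

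Define $C_T$ like $C$, using only decisions consistent with $T$. A policy restricted to these decisions cannot fulfill any $\mathbf q\notin C_T$, because its stationary mean payoff must dominate $\mathbf q$.

Now let $T$ be binary. For a class $u\ne N$, write $u'$ for its sibling and $u^+$ for its parent. A consistent decision specifies, at each internal node, which child goes first. A **coin vector** $\boldsymbol\theta$ makes these choices independently. It puts $u$ ahead of $u'$ with probability $\theta_u=1-\theta_{u'}$.

Let $\mathbf p^T(\boldsymbol\theta)$ be the resulting mean payoff vector, and set
$$\Pi_T=\{\mathbf q\succeq\mathbf 0:\ \mathbf q\preceq\mathbf p^T(\boldsymbol\theta)\text{ for some }\boldsymbol\theta\}.$$
Thus $\Pi_T\subseteq C_T\subseteq C$. Table I lists these regions.

*Table I. Regions used in the paper.*

| Region | Meaning |
|---|---|
| $C$ | Met by randomizing over all decisions |
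| $C_T$ | Met by randomizing over decisions consistent with $T$ |
| $\Pi_T$ | Met by independent coins on a binary hierarchy $T$ |
| $R_{\rm IB}$ | Inner bound of [1] for $\mathbf w$-LDF |

## 3. Performance Analysis

### 3.1 Soft Hierarchical-LDF and Its Feasibility Region

We begin with a policy that needs no payoff statistics. Let $h(u)$ be the height of class $u$, with leaves at height $0$, and let $H=h(N)$.

**Definition 3.** Given a binary hierarchy $T$ and deficits $\mathbf x$, put $Y_u=\max_{i\in u}x_i$ and $s=(1+Y_N)^{1/(H+1)}$. The **soft hierarchical-LDF** policy draws its decision from the coin vector
$$\theta_u(\mathbf x)=\operatorname{clip}\Big(\frac12+\frac{Y_u-Y_{u'}}{s^{\,h(u^+)}}\Big),$$
where clip denotes projection onto $[0,1]$.

Each node favors the child holding the larger deficit and randomizes when the comparison is close. Nodes nearer the root randomize over a wider range.

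**Theorem 1.** *Suppose the system is monotone and $T$ is binary. If $\mathbf q\prec\mathbf p^T(\boldsymbol\theta^*)$ for some coin vector $\boldsymbol\theta^*$, then soft hierarchical-LDF on $T$ fulfills $\mathbf q$. In particular, it fulfills every requirement vector in $\operatorname{int}(\Pi_T)$.*

The idea is to shift the deficits by offsets that encode $\boldsymbol\theta^*$. A user with the largest shifted deficit then sees coins almost as favorable as $\boldsymbol\theta^*$ along its whole path to the root. The proof is in Appendix A.1.

### 3.2 Hierarchies Cover the Inner Bound for LDF

Fix a monotone system, a vector $\mathbf q$ and weights $\boldsymbol\alpha\succ\mathbf 0$. For disjoint sets $S,E\subseteq N$, define the *slack of $S$ behind $E$* by
$$g(S\mid E)=\min\sum_{i\in S}\alpha_i\Big(f_i\big(E\cup\{\text{users of }S\text{ ahead of }i\}\big)-q_i\Big),$$
where the minimum is over the orders of $S$. Write $g(S)=g(S\mid\emptyset)$. Then $\mathbf q\in R_{\rm IB}$ means that $g(S)\ge0$ for all $S$, for some $\boldsymbol\alpha$.

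Our construction separates a set of least slack from the remaining users.

**Lemma 1.** *Suppose $g(S)\ge0$ for all $S$. Let $A$ minimize $g$ over the nonempty proper subsets of $N$, and let $B=N\setminus A$. Then:*

1. *$g(S)\ge g(A)$ and $g(S\mid B)\ge-g(B)$ for nonempty $S\subseteq A$;*
2. *$g(S\mid A)\ge0$ for $S\subsetneq B$, and $g(B\mid A)\ge-g(A)$.*

*Proof.* Concatenating minimizing orders gives $g(E\cup S)\le g(E)+g(S\mid E)$. Hence
$$g(S\mid E)\ge g(E\cup S)-g(E)\ge-g(E).$$
The choice of $A$ gives $g(S)\ge g(A)$ for nonempty $S\subseteq A$, and $g(A\cup S)\ge g(A)$ for $S\subsetneq B$. All four claims follow. ∎

Repeating this split inside each class produces a binary hierarchy.

**Theorem 2.** *If the system is monotone, then $R_{\rm IB}\subseteq\bigcup_{T\text{ binary}}\Pi_T$.*

The proof is in Appendix A.2.

Recall from [1] that the system satisfies *subset payoff equivalence* if, for each nonempty $S$, some nonzero non-negative combination of $\{p_i(\mathbf d)\}_{i\in S}$ is constant over $\mathbf d\in D(S)$. For monotone systems this implies $\operatorname{int}(C)\subseteq R_{\rm IB}$ [1, Sections 3.3–3.4 and their proofs]. The set $\bigcup_T\Pi_T$ is closed and $C$ is the closure of its interior, so we obtain the following.

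**Corollary 1.** *If the system is monotone and satisfies subset payoff equivalence, then $\bigcup_{T\text{ binary}}\Pi_T=C$. Each requirement vector in $\operatorname{int}(C)$ is then fulfilled by soft hierarchical-LDF on some binary hierarchy.*

If only two classes are required, as in [1], randomization can be avoided.

**Theorem 3.** *Suppose the system is monotone and $\mathbf q\in\operatorname{int}(R_{\rm IB})$. There is a partition of $N$ into nonempty classes $A,B$ for which the following policy fulfills $\mathbf q$: sort each class by decreasing deficit, and put $B$ ahead of $A$ exactly when $\min_{i\in B}X_i>\max_{i\in A}X_i$.*

The proof is in Appendix A.3. Under subset payoff equivalence, Theorem 3 applies throughout $\operatorname{int}(C)$.

### 3.3 The Worst-Case Price of Hierarchy

In general $R_{\rm IB}$ may be much smaller than $C$. We now compare hierarchies with $C$ itself.

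**Theorem 4.** *If the system is monotone, then for every $\mathbf q\in C$ there is a binary hierarchy $T$ such that*
$$\frac{\mathbf q}{(1+\ln n)^2}\in\Pi_T .$$

The proof is in Appendix A.4. By Theorem 1, soft hierarchical-LDF attains any smaller multiple of $\mathbf q$.

One logarithm arises because every user must be covered by a favorable order. The other arises because a user's mean payoff may be spread over many scales. The next result shows that both are necessary.

**Theorem 5.** *There is an absolute constant $K$ with the following property. For all sufficiently large $n$, there are a monotone system with $n$ users and a vector $\mathbf q\in C$ such that*
$$\frac{K}{(\ln n)^2}\,\mathbf q\notin C_T$$
*for every hierarchy $T$ with branching at most $n^{1/7}$.*

The proof is in Appendix A.5. This bound concerns $C_T$, so it also applies to policies that know all the statistics and correlate their choices across nodes.

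### 3.4 Comparison with Weighted LDF

A designer who knows the system and the requirements could instead tune the weights of $\mathbf w$-LDF. This can be far less effective.

**Theorem 6.** *For every sufficiently large $n$ divisible by $8$, there is a monotone system with $n$ users such that:*

1. *soft hierarchical-LDF on a suitable hierarchy fulfills $\frac14\mathbf 1$;*
2. *for every rational $\rho\in[12000\,(\ln n)/n,\ 1]$, no $\mathbf w$-LDF policy fulfills $\rho\mathbf 1$, whatever the weights, tie-breaking rule and initial state.*

The proof is in Appendix A.6. The second part concerns the actual deficit process, and not merely the inner bound.

It is tight up to the logarithm, since $\frac1nC\subseteq R_{\rm IB}$ in every monotone system. To see this, take $\alpha_i=1/f_i(\emptyset)$. The first user in any decision contributes $\alpha_ip_i(\mathbf d)=1$, while $\sum_{i\in S}\alpha_iq_i/n\le1$ for $\mathbf q\in C$.

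## 4. Examples

### 4.1 Three Users and Two Completions

Suppose the first two of three users receive payoff $1$ and the last receives $0$. Let $\mathbf q=(0.9,0.6,0.5)$, a boundary point of $C$. With $\boldsymbol\alpha=\mathbf 1$, the least slack over nonempty proper subsets is $g(\{1\})=0.1$, and $g(\{2,3\})=0.9$.

The construction puts user 1 ahead of the class $\{2,3\}$ with probability $0.9$. Inside that class, the first user has mean payoff $1$ and the second has mean payoff $0.1$. Putting user 2 ahead of user 3 with probability $5/9$ yields exactly $\mathbf q$.

### 4.2 Base Polytopes and Cores

Let $\psi$ be any set function with $\psi(\emptyset)=0$. Suppose $\sum_{i\in S}x_i\le\psi(S)$ for all $S$, with equality at $N$. The induction in Appendix A.2 applies to $f_i(S)=\psi(S\cup\{i\})-\psi(S)$ and $\boldsymbol\alpha=\mathbf 1$. It gives $\mathbf p^T(\boldsymbol\theta)\succeq\mathbf x$, and equality holds because both sides sum to $\psi(N)$.

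Thus every point of a base polytope is the mean marginal vector generated by $n-1$ independent coins on some binary tree. After a change of sign, the same holds for every core point of a game. This refines the inclusion in [10].

### 4.3 Monotonicity Is Needed

Take three users. User $i$ receives $1$ under the $i$th cyclic shift of $(1,2,3)$ and $0$ otherwise. Then $\frac13\mathbf 1\in C$. Every binary hierarchy has a class of two users, and one of the three shifts separates them. Some user therefore receives nothing, so no positive factor is possible in Theorem 4 without monotonicity.

## 5. Practical Considerations

Once the hierarchy is fixed, soft hierarchical-LDF takes $O(n)$ arithmetic operations per period and needs no payoff statistics. Choosing the hierarchy does require the expected payoffs and the requirements. We do not claim a polynomial-time algorithm for this step, nor that one hierarchy serves all requirements.

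Our results concern feasibility and do not give useful bounds on the size of the deficits. The constants in Theorems 5 and 6 are large, so these theorems describe asymptotic behavior.

## 6. Conclusion

In monotone systems, a hierarchy matched to the requirements preserves the inner bound for LDF. In the worst case it loses a factor $\Theta(\log^2 n)$ against the full feasibility region, whereas matched weights can lose a nearly linear factor. It remains open whether good hierarchies can be found efficiently in general, and whether Theorem 1 has an equally simple deterministic counterpart.

## References

[1] Y. Du and G. de Veciana. Efficiency and optimality of largest deficit first prioritization: Resource allocation for real-time applications. arXiv:1601.06331, 2016.

[2] Y. Du and G. de Veciana. Scheduling for cloud-based computing systems to support soft real-time applications. arXiv:1601.06333, 2016.

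[3] I-H. Hou and P. R. Kumar. Queueing systems with hard delay constraints: A framework for real-time communication over unreliable wireless channels. *Queueing Systems* 71, 2012.

[4] A. Dimakis and J. Walrand. Sufficient conditions for stability of longest-queue-first scheduling: Second-order properties using fluid limits. *Advances in Applied Probability* 38, 2006.

[5] C. Joo, X. Lin and N. B. Shroff. Performance limits of greedy maximal matching in multi-hop wireless networks. *IEEE CDC*, 2007.

[6] X. Kang, W. Wang, J. J. Jaramillo and L. Ying. On the performance of largest-deficit-first for scheduling real-time traffic in wireless networks. *MobiHoc*, 2013.

[7] L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Transactions on Automatic Control* 37, 1992.

[8] S. Floyd and V. Jacobson. Link-sharing and resource management models for packet networks. *IEEE/ACM Transactions on Networking* 3, 1995.

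[9] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

[10] R. J. Weber. Probabilistic values for games. In *The Shapley Value*, Cambridge University Press, 1988.

[11] D. Monderer, D. Samet and L. S. Shapley. Weighted values and the core. *International Journal of Game Theory* 21, 1992.

[12] G. Owen. Values of games with a priori unions. In *Mathematical Economics and Game Theory*, Springer, 1977.

[13] E. Winter. A value for cooperative games with levels structure of cooperation. *International Journal of Game Theory* 18, 1989.

[14] A. Levy and R. P. McLean. Weighted coalition structure values. *Games and Economic Behavior* 1, 1989.

[15] M. Besner. Weighted Shapley hierarchy levels values. *Operations Research Letters* 47, 2019.

[16] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability* 14, 1982.

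[17] V. V. Vazirani. *Approximation Algorithms*. Springer, 2001.

## Appendix

### A.1 Proof of Theorem 1

Let $b$ bound all payoffs and requirements. Choose $\epsilon\in(0,1)$ with $\mathbf p^T(\boldsymbol\theta^*)\succeq\mathbf q+4\epsilon\mathbf 1$.

The users ahead of $i$ form the union of the siblings of those classes $u\ni i$ that lose their coin toss. Hence $p_i^T(\boldsymbol\theta)$ depends only on the at most $H$ numbers $\theta_u$ with $i\in u\ne N$. It is affine in each of them, and by monotonicity each slope lies in $[0,b]$.

**Shifted deficits.** Write $M=\max_i x_i$, so that $s^{H+1}=1+M$. Define
$$c_i=\frac12\sum_{u:\ i\in u\ne N}\big(\theta^*_u-\tfrac12\big)\,s^{h(u^+)},\qquad Z_i=x_i-c_i .$$
As $M\to\infty$ we have $|c_i|\le Hs^H=o(M)$. For $k\le H$, the derivative of $s^k$ with respect to $M$ is at most $1/s$. Since $M$ changes by at most $b$ in a period, $c_i$ changes by $o(1)$. So for large $M$, the one-period increment $\delta_i$ of $Z_i$ satisfies $|\delta_i|\le b+1$.

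Suppose $i\in u$ and $j\in u'$. Classes containing both users cancel in $c_i-c_j$. Classes strictly inside $u$ or $u'$ have parents of height below $h(u^+)$. Therefore
$$c_i-c_j\ge\big(\theta_u^*-\tfrac12\big)s^{h(u^+)}-Hs^{h(u^+)-1}.\tag{1}$$

**Leaders have negative drift.** Let $\eta=\epsilon/(b+1)^2$, and fix $\Delta>0$ with $2ne^{-\eta\Delta}\le\eta\epsilon/2$. Put $Z^*=\max_jZ_j$. Call $i$ a *leader* if $Z_i\ge Z^*-\Delta$.

Let $i$ be a leader and let $i\in u\neq N$. Choose $j\in u'$ with $x_j=Y_{u'}$. Then
$$Y_u-Y_{u'}\ge x_i-x_j\ge c_i-c_j-\Delta .$$
By (1), $\theta_u(\mathbf x)\ge\theta_u^*-(H+\Delta)/s$. For large $M$, the mean payoff of $i$ is therefore at least $q_i+3\epsilon$.

Moreover $x_i\ge M-\Delta-o(M)>b$, so this deficit is not truncated. It follows that $\mathrm E[\delta_i]\le-2\epsilon$ for large $M$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get
$$\mathrm E[e^{\eta\delta_i}]\le1-2\eta\epsilon+\eta^2(b+1)^2=1-\eta\epsilon .$$

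**Lyapunov function.** Let $\Phi=\sum_ie^{\eta Z_i}$. Every user satisfies $e^{\eta\delta_i}\le3$. For large $M$, the expected increment of $\Phi$ is thus at most
$$e^{\eta Z^*}\big(-\eta\epsilon+2ne^{-\eta\Delta}\big)\le-\tfrac12\eta\epsilon\, e^{\eta Z^*}.$$
Since $Z^*=M-o(M)$, this is at most $-1$ outside a finite set of states. Foster's theorem completes the proof. ∎

### A.2 Proof of Theorem 2

We prove the following by induction on $|N|$, for arbitrary real functions $f_i$ and real $\mathbf q$: if $g(S)\ge0$ for all $S$, then $\mathbf p^T(\boldsymbol\theta)\succeq\mathbf q$ for some binary $T$ and some $\boldsymbol\theta$. For a single user the hypothesis says $f_i(\emptyset)\ge q_i$, as required.

For $|N|\ge2$, take $A,B$ from Lemma 1, whose proof uses no property of the $f_i$. Since $g(A),g(B)\ge0$, there is $\theta\in[0,1]$ with
$$\theta\,g(A)=(1-\theta)\,g(B).\tag{2}$$
At the root, put $A$ first with probability $\theta$. Define systems on $A$ and on $B$ by
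$$f_i^A(S)=\theta f_i(S)+(1-\theta)f_i(S\cup B),\qquad f_i^B(S)=(1-\theta)f_i(S)+\theta f_i(S\cup A).$$
Let $g^A,g^B$ be their slack functions, with the same $\boldsymbol\alpha$ and $\mathbf q$. The minimum of an average is at least the average of the minima, so
$$g^A(S)\ge\theta g(S)+(1-\theta)g(S\mid B),\qquad g^B(S)\ge(1-\theta)g(S)+\theta g(S\mid A).$$

Lemma 1 and (2) now give three bounds:

- For nonempty $S\subseteq A$, we have $g^A(S)\ge\theta g(A)-(1-\theta)g(B)=0$.
- For $S\subsetneq B$, both terms in the bound on $g^B(S)$ are non-negative.
- For $S=B$, we have $g^B(B)\ge(1-\theta)g(B)-\theta g(A)=0$.

By induction, each smaller system has a hierarchy and coins that meet its requirements. Attach both hierarchies to the root and toss all coins independently. Averaging over the root coin shows that each user's mean payoff equals its mean payoff in the smaller system containing it. ∎

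### A.3 Proof of Theorem 3

Choose $\epsilon>0$ with $\mathbf q'=\mathbf q+\epsilon\mathbf 1\in R_{\rm IB}$, and let $\boldsymbol\alpha$ certify this. Define $g$ using $\mathbf q'$, and take $A,B$ from Lemma 1.

As in [1], we use $\Phi=\sum_i\alpha_ix_i^2$. Under decision $\mathbf d$, its expected increment is at most
$$\text{const}-2\epsilon\sum_i\alpha_ix_i-2\Gamma,\qquad\text{where }\ \Gamma=\sum_i\alpha_ix_i\big(p_i(\mathbf d)-q_i'\big).$$
By Foster's theorem, it suffices to show $\Gamma\ge0$.

Suppose a class $G$ is sorted by decreasing deficit and placed directly behind a set $E$. Each level set $G_y=\{i\in G:x_i>y\}$ is an initial segment of the class. The contribution of $G$ to $\Gamma$ is therefore
$$\int_0^\infty\sum_{i\in G_y}\alpha_i\big(p_i(\mathbf d)-q_i'\big)\,dy\ \ge\int_0^\infty g(G_y\mid E)\,dy .$$

Let $a=\max_{i\in A}x_i$ and $\ell=\min_{i\in B}x_i$. Then $A_y\neq\emptyset$ exactly when $y<a$, and $B_y=B$ exactly when $y<\ell$. Lemma 1 gives $\Gamma\ge g(A)(a-\ell)$ if $A$ is first, and $\Gamma\ge g(B)(\ell-a)$ if $B$ is first. The policy always selects a case in which the bound is non-negative. ∎

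### A.4 Proof of Theorem 4

Let $\beta=1+\ln n$. Draw $\mathbf d^1,\mathbf d^2,\dots$ independently from a distribution whose mean payoff dominates $\mathbf q$. Say that index $k$ *covers* user $i$ if $\beta p_i(\mathbf d^k)\ge kq_i$.

If $q_i=0$, every index covers $i$. Otherwise,
$$\sum_{k\ge1}\Pr(k\text{ covers }i)=\mathrm E\big\lfloor\beta p_i(\mathbf d^1)/q_i\big\rfloor>\beta-1=\ln n .$$
By independence, $i$ is uncovered with probability less than $1/n$. We can therefore fix a sequence that covers every user.

Assign each user to one covering index, and let $G_k$ be the group assigned to $k$. Give each nonempty group $G_k$ mass $1/k$. There are at most $n$ such groups, so their total mass is at most $\sum_{k\le n}1/k\le\beta$.

Build a binary hierarchy in which each group is a class. Inside $G_k$, repeatedly split off the user ranked first by $\mathbf d^k$, and use deterministic coins that reproduce this order. Above the groups, let $\theta_u$ be the mass of $u$ divided by the mass of $u^+$.

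These ratios telescope, so $G_k$ precedes all other groups with probability at least $1/(k\beta)$. On that event, the users ahead of any $i\in G_k$ form a subset of $S_i(\mathbf d^k)$. Monotonicity and non-negativity give
$$p_i^T(\boldsymbol\theta)\ge\frac{p_i(\mathbf d^k)}{k\beta}\ge\frac{q_i}{\beta^2}.\qquad∎$$

### A.5 Proof of Theorem 5

We build a random system in which payoffs are earned by following one of several template orders. A hierarchy can follow each template only on a limited number of users.

**Construction.** First let $n=r^{28}$, where $r=2^L$ and $L$ is a large integer. Set
$$m=r^5,\qquad \varphi=r^{-3},\qquad z=\frac n{2r},\qquad \kappa=\frac{2\varphi}{\ln r},\qquad \nu=\frac{n^{1/6}}{e^2}.$$
For $i\in N$ and $k\le m$, draw independent values $v_{ik}\in\{0,1,2,4,\dots,r\}$ with
$$\Pr(v_{ik}\ge2^j)=\varphi2^{-j},\qquad 0\le j\le L.$$
Then $\mathrm E[v_{ik}]=\varphi(1+L/2)$, and $\Pr(v_{ik}>y)\le\varphi\min(1,1/y)$ for $y>0$.

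Independently, draw uniformly random orders $\mathbf d^1,\dots,\mathbf d^m$. Let $I_k=\{i:v_{ik}>0\}$. Payoffs are deterministic and given by
$$f_i(S)=\max\big(\{0\}\cup\{v_{ik}:S\subseteq I_k\cap S_i(\mathbf d^k)\}\big).$$
This system is monotone.

For $W\subseteq N$ and a hierarchy $T$ on $W$, let $a_k(W,T)$ be the largest size of a subset of $W$ on which $\mathbf d^k$ agrees with some order consistent with $T$.

**Lemma 2.** *With probability tending to one as $L\to\infty$, all of the following hold.*

- *(a) For every $i$, $\frac1m\sum_kv_{ik}\ge\varphi L/4$.*
- *(b) For $k\ne l$, $|I_k\cap I_l|\le2\varphi^2n$.*
- *(c) For every probability vector $(\mu_1,\dots,\mu_m)$, at least $z$ users satisfy $\mu_kv_{ik}\le\kappa$ for all $k$.*
- *(d) If $|W|=z$ and $T$ has branching at most $\nu$, then $\sum_ka_k(W,T)\le10z$.*

*Proof.* (a) The variables $v_{ik}/r$ lie in $[0,1]$, and their sum over $k$ has mean at least $rL/2$. By the Chernoff bound, (a) fails with probability at most $ne^{-rL/16}$.

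(b) Each intersection size is binomial with mean $\varphi^2n=r^{22}$. Apply the Chernoff bound and a union bound over the pairs.

(c) Fix $\boldsymbol\mu$. The event $\mu_kv_{ik}>\kappa$ has probability at most $\min(\varphi,\varphi\mu_k/\kappa)$. Since $1-y\ge e^{-2y}$ on $[0,\frac12]$, each user qualifies with probability at least $e^{-2\varphi/\kappa}=1/r$. Users qualify independently, so fewer than $z$ do so with probability at most $e^{-z/4}$.

The condition depends on $\boldsymbol\mu$ only through the largest value it permits for each $k$. There are at most $(L+2)^m$ such patterns, and $(L+2)^me^{-z/4}\to0$.

(d) Fix $W$ and $T$. Restricting $T$ to $a$ leaves gives a hierarchy whose child counts $k_u\le\nu$ satisfy $\sum_u(k_u-1)=a-1$. It has $\prod_uk_u!\le\nu^{a-1}$ consistent orders. For integers $a\ge n^{3/4}$, it follows that
$$\Pr(a_k\ge a)\le\binom na\frac{\nu^a}{a!}\le\Big(\frac{e^2\nu n}{a^2}\Big)^a\le n^{-a/3}.$$

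Let $a_k'=a_k$ if $a_k\ge n^{3/4}$, and $a_k'=0$ otherwise. These variables are independent. Any given value of $(a_1',\dots,a_m')$ with sum at least $9z$ thus has probability at most $n^{-3z}$. There are at most $(n+1)^m$ such values.

There are at most $n^z$ sets $W$. Each has at most $(2z)^z$ binary hierarchies, and every hierarchy arises from a binary one by contracting internal edges. So each $W$ has at most $(4z)^z\le n^z$ hierarchies.

Except with probability $(n+1)^mn^{-z}\to0$, we therefore have $\sum_ka_k'\le9z$ for all $W$ and $T$. The omitted terms total at most $mn^{3/4}=r^{26}\le z$. ∎

Fix an outcome satisfying (a)–(d). Listing $I_k$ first, in the order $\mathbf d^k$, gives each user $i$ at least $v_{ik}$. By (a), $\mathbf q=(\varphi L/4)\mathbf 1$ belongs to $C$.

**Each decision mainly uses one template.** Say that $k$ *pays* $i$ under $\mathbf d$ if $i\in I_k$ and $S_i(\mathbf d)\subseteq I_k\cap S_i(\mathbf d^k)$. The users paid by $k$ have the same relative order in $\mathbf d$ as in $\mathbf d^k$.

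Let $k(\mathbf d)$ be a template that pays the last paid user. Choose it arbitrarily if nobody is paid. Consider the last user paid by some template $l\ne k(\mathbf d)$, if there is one. This user and everyone ahead of it lie in $I_l\cap I_{k(\mathbf d)}$. By (b), the users paid by templates other than $k(\mathbf d)$ receive at most $2\varphi^2nr$ in total.

**Some user receives little.** Take a hierarchy $T$ with branching at most $\nu$, and any random decision $\mathbf d$ consistent with it. Let $\mu_k=\Pr(k(\mathbf d)=k)$. Choose a set $W$ of $z$ users as in (c), and put $a_k=a_k(W,T|_W)$.

When $k(\mathbf d)=k$, template $k$ pays at most $a_k$ users of $W$. Each of them has $v_{ik}\le\kappa/\mu_k$. By (d),
$$\mathrm E\sum_{i\in W}p_i(\mathbf d)\le\kappa\sum_ka_k+2\varphi^2nr\le z\Big(10\kappa+\frac{4\varphi}r\Big)\le11\kappa z .$$
Hence $\gamma\mathbf q\in C_T$ implies
$$\gamma\le\frac{44\kappa}{\varphi L}=\frac{88}{L^2\ln2}.$$

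For general $n$, use this construction with $L=\lfloor(\log_2n)/28\rfloor$. Give the extra users constant payoff $1$ and requirement $0$, and let them affect nobody. Restricting a hierarchy to the original users does not increase its branching, and $n^{1/7}\le (r^{28})^{1/6}/e^2$ for large $n$. The theorem follows. ∎

### A.6 Proof of Theorem 6

Split the users into two equal halves. A user is *served* if nobody from the other half is ahead of it. Served users receive independent payoffs, uniform on $\{1/n,2/n,\dots,1\}$. All others receive $0$. This system is monotone.

A fair coin between the halves gives everyone a mean payoff above $1/4$. Theorem 1 therefore proves the first part.

For the second part, fix $\rho$, $\mathbf w$ and a tie-breaking rule. Suppose the chain has a recurrent class, and run it in that class. Write $y_i=w_iX_i$. "Served at $t$" refers to the decision computed from $\mathbf X(t)$. A served user $i$ has $y_i\ge y_j$ for every $j$ in the other half.

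**Step 1: An invariant.** If $i$ and $j$ lie in different halves and $w_i\ge w_j$, then
$$y_i\ge y_j-w_i .\tag{3}$$
Indeed, $y_j$ rises by at most $w_j\rho$ per period. If $i$ is served, then $y_i\ge y_j$ beforehand and $y_i$ changes by at least $w_i\rho-w_i$, so (3) holds afterwards. If $i$ is not served, $y_i$ rises by $w_i\rho$, which preserves (3). Recurrence forces every user to be served eventually, so (3) holds throughout the class.

**Step 2: Light and heavy users.** After rescaling $\mathbf w$, there are sets $J$ and $U$ in different halves, with $|U|=n/8$, that satisfy one of the following.

- *Case I:* $J=\{j\}$, and $w_i\ge2w_j$ for all $i\in U$.
- *Case II:* $|J|=n/8$, and $1\le w_j\le w_i\le4$ for all $j\in J$ and $i\in U$.

To see this, scale the least weight to $1$ and suppose Case I is impossible. The half opposite a lightest user then has at least $n/4$ weights below $2$. Applying the same reasoning to one of those users, the other half has at least $n/4$ weights below $4$.

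Take $n/4$ such users from each half and sort them by weight. The lighter $n/4$ include at least $n/8$ from one half. The heavier $n/4$ then include at least $n/8$ from the other half. This gives Case II.

Let $Q=\sum_{j\in J}X_j$ and $\tau=n^2$. In Steps 3 and 4 we show that
$$\mathrm E\big[Q(\tau)-Q(0)\mid\mathbf X(0)\big]\ge1\quad\text{whenever }Q(0)\text{ is sufficiently large.}\tag{4}$$

**Step 3: Independent sets of possible positions.** If $Q(0)$ is large, then $\max_{j\in J}y_j$ stays large during these $\tau$ periods. By (3), so does every deficit in $U$. A served user of $J$ has weighted deficit at least those in $U$, and unserved users are never truncated. Hence no deficit in $J\cup U$ is truncated during this time.

Sample in advance the payoffs $\xi_{i,1},\xi_{i,2},\dots$ that user $i$ receives at its successive services. For $i\in J\cup U$ and $0\le t<\tau$, the weighted deficit $y_i(t)$ belongs to
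$$\Lambda_i(t)=\big\{\hat y_i(t)-w_i(\xi_{i,1}+\dots+\xi_{i,k}):k\ge0\big\},\qquad \hat y_i(t)=y_i(0)+w_i\rho t .$$
For fixed $t$, these sets are independent across users. We need three facts. In the last two, $2/n\le\lambda\le1$.

**(F1)** *If $j\in J$ is served at $t$ and $i\in U$, then $y_i(t)\le y_j(t)$, and every point of $\Lambda_i(t)$ above $y_i(t)$ is at least $y_j(t)+(w_i-w_j)\rho$.*

Such a point equals $y_i(t')+w_i\rho(t-t')$ for some $t'<t$ at which $i$ was served. At that time, $y_i(t')\ge y_j(t')\ge y_j(t)-w_j\rho(t-t')$.

**(F2)** *A fixed open interval of length $\lambda w_i$, with upper endpoint at most $\hat y_i(t)$, meets $\Lambda_i(t)$ with probability at least $\lambda/2$.*

Consider the first point strictly below the upper endpoint, and condition on its predecessor. This point is uniform on the first $k$ grid points below the endpoint, for some $k\le n$, where the grid has spacing $w_i/n$. At least $\min(k,\lambda n-1)$ of them lie in the interval.

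**(F3)** *A fixed closed interval of length $\lambda w_i$ meets $\Lambda_i(t)\setminus\{\hat y_i(t)\}$ with probability at most $9\lambda$.*

The predecessor of such a point lies in a fixed interval of length $2w_i$. By Wald's identity, that interval contains at most $6$ points on average. From each of them, the next step hits the target with probability at most $\lambda+1/n\le3\lambda/2$.

**Step 4: The light users are rarely served.**

*Case I.* For $t\ge2/\rho+1$, inequality (3) at time $0$ gives $\hat y_i(t)\ge\hat y_j(t)+w_i\rho/2$ for all $i\in U$.

Condition on the payoff sequence of $j$. Its position $y_j(t)$ is one of the top $\tau$ points of $\Lambda_j(t)$. If $j$ is served at $t$ in position $a$, then by (F1) each $\Lambda_i(t)$ with $i\in U$ misses $(a,a+w_i\rho/2)$. By (F2), independence and a union bound over $a$,
$$\Pr(j\text{ is served at }t)\le\tau(1-\rho/4)^{n/8}\le n^{-2}.$$
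The expected payoff of $j$ over the $\tau$ periods is thus at most $2/\rho+3\le n$. Its requirement over that time is $\rho\tau\ge12000\,n\ln n$. This proves (4) in Case I.

*Case II.* Call a service of $j\in J$ *late* if $j$ has already collected at least $4$ since time $0$. The remaining services give each user at most $5$ in total.

Fix $t$ and put $y^*=\min_{i\in U}\hat y_i(t)$. By (3) at time $0$, $y^*\ge\hat y_j(t)-4$ for all $j\in J$. At a late service we therefore have $y_j(t)\le y^*$ and $y_j(t)\ne\hat y_j(t)$. We also have $y_j(t)\ge y_i(t)\ge y^*-4\tau$ for $i\in U$.

Let $\delta=320(\ln n)/n$. Cover $[y^*-4\tau,y^*]$ with at most $n^3$ consecutive closed cells of length $\delta$, the highest ending at $y^*$. For each cell:

- By (F2), its interior misses all the sets $\Lambda_i(t)$, $i\in U$, with probability at most $(1-\delta/8)^{n/8}\le n^{-5}$.
- By (F3), the number of $j\in J$ for which $\Lambda_j(t)\setminus\{\hat y_j(t)\}$ meets the cell has mean at most $360\ln n$. By the Chernoff bound, it exceeds $720\ln n$ with probability at most $n^{-5}$.

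With probability at least $1-2n^{-2}$, neither event occurs for any cell. By (F1), no point of $\Lambda_i(t)$ with $i\in U$ lies strictly between the positions of two served users of $J$. All late services at $t$ then occur within two adjacent cells, so there are at most $1440\ln n$ of them.

The expected total payoff of $J$ is consequently at most $n+1441\,\tau\ln n$. Its total requirement is $\rho\tau n/8\ge1500\,\tau\ln n$. This proves (4) in Case II.

**Step 5: Transience.** The increments of $Q$ over blocks of $\tau$ periods are bounded. By (4) and the Azuma–Hoeffding inequality, $Q(t)\to\infty$ with positive probability from any state of the class in which $Q$ is sufficiently large.

Such a state is reachable. Indeed, for any finite number of periods, there is positive probability that all payoffs are at most $1/n<\rho$. This contradicts recurrence. ∎
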